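\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\RIF}{\mathrm{RIF}}
\newcommand{\DRIF}{\mathrm{DRIF}}
\newcommand{\hth}{\hat\theta}
\newcommand{\bd}{\bar\delta}
\newcommand{\Tc}{\bar T}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Rates for Newton Step and Influence Function\\ Data Attributions in High Dimensions}
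\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single Newton step (NS) and the influence function (IF) both predict how a model changes when $k$ of its $n$ training samples are deleted. For logistic regression with $d$ Gaussian features, Rubinstein and Hopkins found the NS error and the IF--NS gap up to polylogarithmic factors when $k,d\ll\sqrt n$, and made two conjectures about larger $k$ and $d$. We determine both quantities up to \emph{constant} factors for $k,d\le cn$, for random and for adversarial deletions. In the well-specified model, $d/n$ may approach any value below the threshold at which the maximum likelihood estimator ceases to exist. This proves the conjecture on random deletions and disproves the one on adversarial deletions: the conjectured extra term is present, but it saturates, and the worst-case NS error stays $\widetilde\Theta((kd+k^2)/n^2)$. The upper bounds follow from a new accuracy theorem for generalized linear models with subgaussian features. For ridge-regularized logistic regression with $d\asymp n$, it improves the previous uniform bound $\widetilde O(k^{3/2}/n)$, proved for $k=o(n^{1/3})$, to $O(k\sqrt{\log(en/k)}/n)$ for every $k$.
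\end{abstract}

\tableofcontents

\section{Introduction}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be training samples with $x_i\in\R^d$, and let $\lambda\ge0$. For $T\subseteq[n]$ define
\[
L_T(\theta)=\sum_{i\notin T}\ell(\ip{x_i,\theta},y_i)+\frac{n\lambda}{2}\|\theta\|^2,
\qquad \hth_T=\argmin_{\theta\in\R^d}L_T(\theta),
\]
and write $L=L_\emptyset$ and $\hth=\hth_\emptyset$. A \emph{data attribution} method predicts the retrained model $\hth_T$ from $\hth$ without solving a new optimization problem. Such predictions are used in cross-validation~\cite{RM20} and in machine unlearning~\cite{SAKS21,Zou25}. In certified unlearning, the noise added to the model is proportional to the best \emph{proven} bound on the prediction error, so the sharpness of that bound matters.

Rubinstein and Hopkins~\cite{RH26} gave nearly tight bounds for the two most common methods, provided that the dimension $d$ and the number of deletions $k=|T|$ are well below $\sqrt n$. They conjectured that outside this range an adversary can force a polynomially larger error than their formulas predict. We study the question they left open:
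\begin{quote}
\emph{How accurate are these methods when $k$ and $d$ may be proportional to $n$, and what does an adversary gain in that range?}
\end{quote}

\subsection{Data Attribution Models}

Let $g_i$ be the gradient of the $i$th sample loss at $\hth$, and put $g_T=\sum_{i\in T}g_i$. Let $H=\nabla^2L(\hth)$ and $H_{\setminus T}=\nabla^2L_T(\hth)$. The \emph{influence function} estimate~\cite{Ham74} and the \emph{Newton step} estimate~\cite{Pre81} are
\[
\hth_T^{\IF}=\hth+H^{-1}g_T,\qquad \hth_T^{\NS}=\hth+H_{\setminus T}^{-1}g_T .
\]
IF is cheaper, since one inverse serves every $T$. NS is often far more accurate in experiments~\cite{KATL19}.

\subsection{Our Results}

Our first result is a general upper bound. Throughout the paper,
\begin{equation}\label{eq:W}
\Lambda=\log\frac{en}{k},\qquad
\cW=\frac{kd+k^2\Lambda}{n^2}+\min\left\{\frac{k^2d^{3/2}\Lambda}{n^3},\ \frac{kd\sqrt\Lambda}{n^2}\right\}.
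\end{equation}

\begin{theorem}[NS accuracy in high dimensions (informal, see Theorem~\ref{thm:main})]\label{thm:informal}
Consider a generalized linear model with subgaussian features, bounded loss derivatives and $d=O(n)$. With high probability, the NS error is $O(\cW)$ simultaneously for all sets $T$ of size $k$ for which $L_T$ is $\Omega(n)$-strongly convex near $\hth$. For one such set fixed in advance, it is $O((kd+\|g_T\|^2)/n^2)$.
\end{theorem}

Our second result shows that in the model of~\cite{RH26} these bounds are attained, logarithms included. Below, $\E_T$ and $\max_T$ range over all subsets of size $k$, with the data held fixed, and $\asymp$ means equality up to constant factors.

\begin{theorem}[Sharp rates for random and adversarial drop-sets]\label{thm:rates}
Let $L$ be the unregularized logistic loss of $n$ i.i.d.\ samples with $x_i\sim N(0,I_d)$. The law of $y_i\in\{0,1\}$ given $x_i$ is arbitrary, except that the population minimizer satisfies $\|\theta^\star\|=\Theta(1)$. There is a constant $c>0$ such that, for $2\le d\le cn$ and $1\le k\le cn$, with probability at least $1-2n^{-10}$,
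\begin{align}
\E_T\|\hth_T-\hth_T^\NS\|&\asymp\frac{kd}{n^2},
&\max_T\|\hth_T-\hth_T^\NS\|&\asymp\cW,\label{eq:ns}\\
\E_T\|\hth_T^\NS-\hth_T^\IF\|&\asymp\frac{\sqrt{kd}\,(k+d)}{n^2},
&\max_T\|\hth_T^\NS-\hth_T^\IF\|&\asymp\frac{\sqrt k\,(d+k\Lambda)^{3/2}}{n^2}.\label{eq:if}
\end{align}
If the model is well specified, the same rates hold with probability $1-o(1)$ whenever $d/n$ tends to a limit below the Cand\`es--Sur threshold for the existence of $\hth$. The constants then depend on that limit.
\end{theorem}

Appendix~\ref{app:setting} states the dependence of the constants precisely. The theorem has three consequences.

\begin{enumerate}
\item \emph{Conjecture C.1 of~\cite{RH26} is true.} It asserts the two average-case rates up to polylogarithmic factors for $k,d\le cn$. No such factors are needed.

\item \emph{Conjecture C.2 of~\cite{RH26} is false.} It asserts that the worst-case NS error is $\widetilde\Theta\big(\frac{kd+k^2}{n^2}+\frac{k^2d^{3/2}}{n^3}\big)$. In fact $\cW=\widetilde\Theta\big(\frac{kd+k^2}{n^2}\big)$ always. At $k=d=n^{3/4}$, for example, the conjectured error is $\widetilde\Theta(n^{-3/8})$ and the true error is $\widetilde\Theta(n^{-1/2})$.

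\item \emph{NS beats IF in a wider range than was expected.} On average, the NS error is of smaller order than the IF error whenever $k/d$ tends to $0$ or $\infty$. In the worst case this holds whenever $k=o(n)$ and $k\Lambda/d$ tends to $0$ or $\infty$. The restriction $k\ll n^{2/3}$ anticipated in~\cite{RH26} is unnecessary.
\end{enumerate}

The attack behind Conjecture C.2 does work, and we analyze it to prove our lower bound. The adversary aims the Newton step at one retained sample and moves its logit by about $U=k\sqrt{d\Lambda}/n$. That sample leaves a Taylor remainder of order $U^2$ while $U\le1$, but only of order $U$ afterwards, because the loss has bounded curvature. This is the source of the minimum in~\eqref{eq:W}. Theorem~\ref{thm:informal} shows that no attack produces an error of larger order than $\cW$.

\subsection{Related Work and Previous State-of-the-Art}

\paragraph{Low dimension.}
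The closest work is~\cite{RH26}. Its Theorem~1.11 bounds the NS error in terms of local strong convexity and the variation of the Hessian along the step. Evaluating these quantities, and proving lower bounds, gives the following.

\begin{theorem}[Existing rates {\cite[Theorem 1.2]{RH26}}]
In the first setting of Theorem~\ref{thm:rates}, if $k,d\ll\sqrt n$, then with high probability \eqref{eq:ns} and \eqref{eq:if} hold up to factors polylogarithmic in $n$.
\end{theorem}

That proof uses a bound of $O(n)$ on the operator norm of the third derivative of the loss. One sample already contributes about $d^{3/2}$ to this norm, so the bound fails for $d\gg n^{2/3}$. More recently, Kuang and Xia~\cite{KX26} proved a uniform bound $\widetilde O(k^2/n^2)$ for $k=o(n/\mathrm{polylog}\,n)$ in fixed dimension.

\paragraph{Proportional dimension.}
For $d\asymp n$, single deletions are well studied; see~\cite{RM20} and, for recent results, \cite{Bel26,Cui26}. For groups, the best uniform bound we know is due to Zou, Auddy, Kwon, Rahnama Rad and Maleki~\cite{Zou25}. With Gaussian features, a strongly convex regularizer and $k=o(n^{1/3})$, it reads
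\[
\max_T\|\hth_T-\hth^\NS_T\|=\widetilde O(k^{3/2}/n)
\]
in our normalization. They allow more general regularizers than we do, and losses with polynomially growing derivatives. Pandey et al.~\cite{Pan25} study Gaussian noise for unlearning in the same regime. Shang et al.~\cite{SZZM26} handle linearly many deletions, but take at least one new Newton step after each deletion, so their estimator is a different one.

\paragraph{Ideas we use.}
Expanding around a model that is independent of the deleted data is the leave-one-out method of El Karoui et al.~\cite{EK13}; see also~\cite{RM20,Zou25}. Splitting a vector into a few large coordinates and a spread-out remainder is standard in random matrix theory~\cite{ALPT10}. The robustness of Gaussian matrices to erased rows is due to Fickus and Mixon~\cite{FM12} and Wang~\cite{Wan14}. From~\cite{RH26} we take the localization argument, the idea of testing the residual gradient against $\hth$, the attack described above, and the use of decoupling for rescaled influence functions.

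\subsection{Formal Version of Theorem~\ref{thm:informal}}

Primes on $\ell$ denote derivatives in its first argument.

\begin{assumption}[Subgaussian features]\label{ass:x}
The samples are independent, $\E e^{\ip{v,x_i}}\le e^{\|v\|^2/2}$ for all $v\in\R^d$, and $d\le Kn$.
\end{assumption}

\begin{assumption}[Bounded derivatives]\label{ass:loss}
For each $y$, the function $\ell(\cdot,y)$ is $C^3$, with $|\ell'|\le1$, $0\le\ell''\le1$ and $|\ell'''|\le1$.
\end{assumption}

Nothing is assumed about how $y_i$ depends on $x_i$. Strong convexity is needed only on a ball whose radius can be computed without retraining.

\begin{definition}[Stable sets]
Let $\mu>0$. A set $T$ is \emph{$\mu$-stable} if $\hth$ exists and $\nabla^2L_T\succeq\mu nI$ on the closed ball of radius $2\|g_T\|/(\mu n)$ around $\hth$.
\end{definition}

Let $\psi(t)=\min\{t^2,|t|\}$ and $\phi(s)=s\log(en/s)$, with $\phi(0)=0$. Let $X_S$ be the matrix with rows $x_i$, $i\in S$.

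\begin{theorem}[Main Result]\label{thm:main}
Suppose Assumptions~\ref{ass:x} and~\ref{ass:loss} hold. Let $1\le k<n$, let $\cT\subseteq\binom{[n]}{k}$ be a nonempty deterministic family, and put
\[
m=\min\{d,\ k+\log|\cT|\},\qquad \delta_T=\frac{\sqrt{kd}+\|g_T\|}{n}.
\]
There is $C=C(K,\mu)$ such that, with probability at least $1-n^{-30}$, for every $\mu$-stable $T\in\cT$ the minimizer $\hth_T$ exists, is unique, and satisfies
\[
\|\hth_T-\hth_T^\NS\|\le C\left(\delta_T^2+\frac{\sqrt d}{n}\,\psi(\delta_T\sqrt m)\right).
\]
Moreover, both $v=\hth_T-\hth$ and $v=\hth^\NS_T-\hth$ satisfy $\|X_Sv\|\le C\delta_T\sqrt{m+\phi(|S|)}$ for all $S\subseteq[n]\setminus T$.
\end{theorem}

\begin{corollary}\label{cor:main}
The error bound of Theorem~\ref{thm:main} is $O(\delta_T^2)$ if $\cT=\{T\}$, and $O(\cW)$ if $\cT=\binom{[n]}{k}$.
\end{corollary}

If $\lambda>0$, every set is $\lambda$-stable. So for constant $\lambda$ and $d\asymp n$, the worst-case error is $O(k\sqrt\Lambda/n)$ for all $k<n$, and $O(k/n)$ for $k\le\sqrt n/\log n$. For ridge-regularized logistic regression this gains a factor of $\sqrt k$ over~\cite{Zou25} and removes the restriction on $k$.

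\subsection{Additional Data Attribution Methods}

Rescaled influence functions~\cite{RH25} and their doubly rescaled variant~\cite{RH26} are the additive estimates
\[
\hth_T^\RIF=\hth+\sum_{i\in T}H_{\setminus\{i\}}^{-1}g_i,\qquad
\hth_T^\DRIF=\hth+\frac{n}{n-k}\sum_{i\in T}H_{\setminus\{i\}}^{-1}g_i .
\]
Their distance to NS was bounded in~\cite{RH26} for $k,d\ll\sqrt n$. These bounds also extend to the full range.

\begin{theorem}[RIF and DRIF stay close to NS]\label{thm:rif}
In both settings of Theorem~\ref{thm:rates}, and with the same probabilities,
\begin{equation}\label{eq:rif}
\E_T\|\hth_T^\DRIF-\hth_T^\NS\|\lesssim\frac{kd}{n^2},\qquad
\max_T\Big(\|\hth_T^\RIF-\hth_T^\NS\|+\|\hth_T^\DRIF-\hth_T^\NS\|\Big)\lesssim\frac{(kd+k^2\Lambda)\sqrt\Lambda}{n^2}.
\end{equation}
\end{theorem}

\section{Notation}

\paragraph{General notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $s_{\min}$ is the least singular value. We write $X=X_{[n]}$ and $\Tc=[n]\setminus T$, and $u_S$ is the restriction of a vector $u$ to $S$. The function $\phi$ is increasing on $[0,n]$ and $\phi(k)=k\Lambda$. For integers $1\le s\le n$ we have $\phi(s)\ge\max\{s,\log(en),\log\binom ns\}$. Also $\psi(Ct)\le C^2\psi(t)$ for $C\ge1$.

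\paragraph{Problem setting.}
Let $z_i=\ip{x_i,\hth}$, $\alpha_i=\ell'(z_i,y_i)$ and $\beta_i=\ell''(z_i,y_i)$. Then $g_T=X_T^\top\alpha_T=-\nabla L_T(\hth)$ and $\|\alpha_T\|\le\sqrt{|T|}$. We put
\[
H_T=H-H_{\setminus T},\quad \Delta_T=H_{\setminus T}^{-1}g_T,\quad \Delta_T^*=\hth_T-\hth,\quad
\bd=\frac{\sqrt{k(d+k\Lambda)}}{n},\quad U=\frac{k\sqrt{d\Lambda}}{n}.
\]
In this notation $\cW=\bd^2+\frac{\sqrt d}{n}\psi(U)$.

\paragraph{Asymptotics.}
The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide constants only, and $c,C$ are positive constants that may change between lines. They depend on $K,\mu$ in Section~\ref{sec:proof}, and on the parameters $\eta,R$ of Theorem~\ref{thm:formal} in the appendices. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log n$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The NS error is governed by the Taylor remainder of the gradient,
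\[
\Rem(\theta,v)=\nabla L_T(\theta+v)-\nabla L_T(\theta)-\nabla^2L_T(\theta)v
=\sum_{j\in\Tc}\rho_j(\ip{x_j,\theta},\ip{x_j,v})\,x_j ,
\]
where $\rho_j(z,t)=\int_0^t\big(\ell''(z+s,y_j)-\ell''(z,y_j)\big)\,ds$. By Assumption~\ref{ass:loss}, $|\rho_j(z,t)|\le\psi(t)$. The remainder is small when the changes $\ip{x_j,v}$ are spread over many samples. Given $T$, we call $v\in\R^d$ \emph{$\delta$-flat} if
\[
\|X_Sv\|\le\delta\sqrt{m+\phi(|S|)}\qquad\text{for all }S\subseteq\Tc .
\]
An arbitrary vector of length about $\delta$ satisfies this only with $d$ in place of $m$.

It is hard to show directly that $\Delta_T$ is flat, since $H_{\setminus T}$ depends on every sample through $\hth$. We first consider a reversed step, which uses the Hessian at $\hth_T$. That Hessian is independent of the deleted samples, and flatness follows. We then transfer flatness to $\Delta_T^*$ and from there to $\Delta_T$.

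\subsection{The Reversed Step Is Flat}

Let $M_T=(\nabla^2L_T(\hth_T))^{-1}$ if $L_T$ has a minimizer at which its Hessian is invertible, and $M_T=0$ otherwise. Such a minimizer is unique by convexity, so $M_T$ is a function of the retained samples alone.

\begin{lemma}\label{lem:events}
With probability at least $1-n^{-30}$,
\begin{align}
\|X_S\|&\lesssim\sqrt{d+\phi(|S|)}&&\text{for all }S\subseteq[n],\label{eq:sub}\\
\|X_SM_TX_T^\top\|&\lesssim\|X_SM_T\|\sqrt{k+\log|\cT|+\phi(|S|)}&&\text{for all }T\in\cT,\ S\subseteq\Tc.\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
Let $|S|=s\ge1$. Lemma~\ref{lem:opnorm} with $t=40\phi(s)$ gives~\eqref{eq:sub} with failure probability $e^{-40\phi(s)}$. For~\eqref{eq:cross}, condition on the samples in $\Tc$. The $k\times s$ matrix $X_T(X_SM_T)^\top$ then has independent $\|X_SM_T\|$-subgaussian rows. Apply Lemma~\ref{lem:opnorm} with $t=40\phi(s)+\log|\cT|$. The total failure probability is at most $2\sum_{s=1}^n\binom ns e^{-40\phi(s)}\le2n(en)^{-39}$.
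\end{proof}

The rest of the section is deterministic on this event. In particular $\|X\|\lesssim\sqrt n$, and
\begin{equation}\label{eq:delta}
\delta_T\lesssim\bd\lesssim\sqrt{k/n}.
\end{equation}
The next lemma is the usual localization argument, as in~\cite{RH26}.

\begin{lemma}\label{lem:local}
Let $f$ be convex and $C^2$, let $\kappa>0$, and put $r=\|\nabla f(\theta_0)\|/\kappa$. If $\nabla^2f\succeq\kappa I$ on the closed ball of radius $2r$ around $\theta_0$, then $f$ has a unique minimizer, and it is within distance $r$ of $\theta_0$.
\end{lemma}

\begin{proof}
The case $r=0$ is clear. If $r<\|v\|\le2r$, then $\ip{v,\nabla f(\theta_0+v)}\ge\kappa\|v\|^2-\kappa r\|v\|>0$. So a minimizer of $f$ over the ball is within distance $r$ of the center. It is a local minimizer, hence a global one, and it is unique because the Hessian there is positive definite.
\end{proof}

Fix a $\mu$-stable $T\in\cT$. By Lemma~\ref{lem:local}, $\hth_T$ exists, $\|\Delta_T^*\|\le\|g_T\|/(\mu n)$ and $\|M_T\|\le1/(\mu n)$.

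\begin{lemma}\label{lem:reverse}
Let $\omega\in\R^T$ satisfy $\|\omega\|\le\sqrt k$, and put $\delta=(\sqrt{kd}+\|X_T^\top\omega\|)/n$. Then $w=M_TX_T^\top\omega$ is $O(\delta)$-flat.
\end{lemma}

\begin{proof}
Let $S\subseteq\Tc$ have size $s$. Since $\|w\|\lesssim\delta$, \eqref{eq:sub} gives $\|X_Sw\|\lesssim\delta\sqrt{d+\phi(s)}$. This suffices if $m=d$ or $\phi(s)\ge d$. Otherwise $m=k+\log|\cT|$ and $\|X_SM_T\|\lesssim\sqrt d/n$. Then \eqref{eq:cross} gives
\[
\|X_Sw\|\lesssim\frac{\sqrt d}{n}\sqrt{m+\phi(s)}\cdot\sqrt k\le\delta\sqrt{m+\phi(s)}.\qedhere
\]
\end{proof}

Because~\eqref{eq:cross} bounds an operator norm, $\omega$ may depend on all of the data. In particular we may take $\omega=\alpha_T$.

\subsection{Flat Steps Have Small Remainders}

Put $\varepsilon(\delta)=\delta^2+\frac{\sqrt d}{n}\psi(\delta\sqrt m)$.

\begin{lemma}\label{lem:split}
Let $v$ be $\delta$-flat and $u=X_{\Tc}v$. There is a partition $\Tc=S_0\cup S_1$ with
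\[
\phi(|S_0|)\le m,\qquad\|u_{S_0}\|\le\delta\sqrt{2m},\qquad\|u_{S_1}\|_4\le3\delta n^{1/4}.
\]
Consequently $\|\Rem(\theta,v)\|\lesssim n\,\varepsilon(\delta)$ for every $\theta$.
\end{lemma}

\begin{proof}
Let $s_0\le|\Tc|$ be the largest integer with $\phi(s_0)\le m$. Let $S_0$ index the $s_0$ entries of $u$ that are largest in absolute value. Flatness gives the bound on $u_{S_0}$. For $s>s_0$, the square of the $s$th largest entry is at most $\delta^2(m+\phi(s))/s\le2\delta^2\log(en/s)$. Therefore
\[
\|u_{S_1}\|_4^4\le4\delta^4n\int_0^1\log^2(e/t)\,dt=20\delta^4n .
\]
Write $\Rem(\theta,v)=X_{\Tc}^\top r$, where $|r_j|\le\psi(u_j)$. Then $\|r_{S_0}\|\le\psi(\|u_{S_0}\|)$ and $\|r_{S_1}\|\le\|u_{S_1}\|_4^2$. As $m\le d$, \eqref{eq:sub} gives $\|X_{S_0}\|\lesssim\sqrt d$. Hence
\[
\|\Rem(\theta,v)\|\le\|X_{S_0}\|\,\|r_{S_0}\|+\|X\|\,\|r_{S_1}\|\lesssim\sqrt d\,\psi(\delta\sqrt m)+n\delta^2 .\qedhere
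\]
\end{proof}

\subsection{From the Reversed Step to the Newton Step}

An error of the size allowed by Lemma~\ref{lem:split} is too small to destroy flatness, whatever its direction.

\begin{lemma}\label{lem:short}
Every $v$ with $\|v\|\lesssim\varepsilon(\delta_T)$ is $O(\delta_T)$-flat.
\end{lemma}

\begin{proof}
By~\eqref{eq:delta} and $d\le Kn$, we have $\delta_T\lesssim\min\{1,\sqrt{k/d}\}\le\sqrt{m/d}$. Also $\frac{\sqrt d}{n}\psi(\delta_T\sqrt m)\le\frac dn\delta_T\sqrt{m/d}$. So $\|v\|\lesssim\delta_T\sqrt{m/d}$. By~\eqref{eq:sub} and $m\le d$,
\[
\|X_Sv\|\lesssim\delta_T\sqrt{m/d}\,\sqrt{d+\phi(|S|)}\le\delta_T\sqrt{m+\phi(|S|)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=M_Tg_T$, which is $O(\delta_T)$-flat by Lemma~\ref{lem:reverse}. Since $\nabla L_T(\hth_T)=0$,
\[
\nabla L_T(\hth_T-w)=-g_T+\Rem(\hth_T,-w)=\nabla L_T(\hth)+\Rem(\hth_T,-w).
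\]
Both $\hth$ and $\hth_T-w$ lie in the ball on which $L_T$ is $\mu n$-strongly convex. By Lemma~\ref{lem:split},
\[
\|\Delta_T^*-w\|\le\frac{\|\Rem(\hth_T,-w)\|}{\mu n}\lesssim\varepsilon(\delta_T).
\]
By Lemma~\ref{lem:short} and the triangle inequality, $\Delta_T^*$ is $O(\delta_T)$-flat.

Now expand at $\hth$ to get $0=\nabla L_T(\hth_T)=-g_T+H_{\setminus T}\Delta_T^*+\Rem(\hth,\Delta_T^*)$. Using Lemma~\ref{lem:split} again,
\[
\|\Delta_T-\Delta_T^*\|=\|H_{\setminus T}^{-1}\Rem(\hth,\Delta_T^*)\|\lesssim\varepsilon(\delta_T).
\]
This is the claimed error bound. By Lemma~\ref{lem:short}, $\Delta_T$ is $O(\delta_T)$-flat as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $|\cT|=1$, then $m\le k$ and $\frac{\sqrt d}{n}\psi(\delta_T\sqrt m)\le\frac{\sqrt{kd}}{n}\delta_T\le\delta_T^2$. If $\cT=\binom{[n]}k$, then $m\le2\min\{d,k\Lambda\}$, so $\bd\sqrt m\le2U$. Now use~\eqref{eq:delta}.
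\end{proof}

\section{Discussion and Limitations}

Up to logarithms, the scaling laws of~\cite{RH26} hold until $k$ and $d$ are proportional to $n$. The third derivative of the loss is very large along individual samples, but a removal moves few retained logits by much, and a logit that moves far contributes only linearly.

\paragraph{Future directions.}
The bound $O(\cW)$ holds for all drop-sets at once. It can therefore calibrate the noise in one-step certified unlearning even when the deletion request depends on the data. Doing so in practice would need good explicit constants, which we have not pursued.

\paragraph{Limitations.}
Our lower bounds are specific to Gaussian logistic regression. The constants deteriorate with the signal strength and near the existence threshold. The failure probability is polynomially small, whereas~\cite{RH26} obtain $n^{-\omega(1)}$ with their extra logarithms. Assumption~\ref{ass:loss} excludes losses such as the Poisson loss. Theorem~\ref{thm:rif} gives upper bounds only. Finally, our rates determine the distance from IF to the retrained model only where the IF--NS gap dominates the NS error. This leaves out $k\asymp d$ on average and part of the window $k\Lambda\asymp d$ in the worst case.

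\begin{thebibliography}{KATL19}
\bibitem[ALPT10]{ALPT10} R.~Adamczak, A.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 2010.
\bibitem[Bel26]{Bel26} P.~C.~Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
\bibitem[CS20]{CS20} E.~J.~Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 2020.
\bibitem[Cui26]{Cui26} H.~Cui. Influence diagnostics in high-dimensional M-estimation: Precise asymptotics. arXiv:2607.09250.
\bibitem[EK+13]{EK13} N.~El Karoui, D.~Bean, P.~Bickel, C.~Lim and B.~Yu. On robust regression with high-dimensional predictors. \emph{PNAS} 110, 2013.
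\bibitem[FM12]{FM12} M.~Fickus and D.~G.~Mixon. Numerically erasure-robust frames. arXiv:1202.4525.
\bibitem[Ham74]{Ham74} F.~Hampel. The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.} 69, 1974.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem[KATL19]{KATL19} P.~W.~Koh, K.-S.~Ang, H.~Teo and P.~Liang. On the accuracy of influence functions for measuring group effects. \emph{NeurIPS}, 2019.
\bibitem[KX26]{KX26} Q.~Kuang and Y.~Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.
\bibitem[Pan+25]{Pan25} A.~Pandey, A.~Auddy, H.~Zou, A.~Maleki and S.~Kulkarni. Gaussian certified unlearning in high dimensions: A hypothesis testing approach. arXiv:2510.13094.
\bibitem[Pre81]{Pre81} D.~Pregibon. Logistic regression diagnostics. \emph{Ann. Statist.} 9, 1981.
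\bibitem[RH25]{RH25} I.~Rubinstein and S.~B.~Hopkins. Rescaled influence functions: Accurate data attribution in high dimension. 2025.
\bibitem[RH26]{RH26} I.~Rubinstein and S.~B.~Hopkins. On the accuracy of Newton step and influence function data attributions. \emph{ICML}, 2026. arXiv:2512.12572.
\bibitem[RM20]{RM20} K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B} 82, 2020.
\bibitem[SAKS21]{SAKS21} A.~Sekhari, J.~Acharya, G.~Kamath and A.~T.~Suresh. Remember what you want to forget: Algorithms for machine unlearning. \emph{NeurIPS}, 2021.
\bibitem[SC19]{SC19} P.~Sur and E.~J.~Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116, 2019.
\bibitem[SZZM26]{SZZM26} C.~Shang, H.~Zou, B.~Zhu and A.~Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
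\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wan14]{Wan14} Y.~Wang. Random matrices and erasure robust frames. arXiv:1403.5969.
\bibitem[Zou+25]{Zou25} H.~Zou, A.~Auddy, Y.~Kwon, K.~Rahnama Rad and A.~Maleki. Certified data removal under high-dimensional settings. arXiv:2505.07640.
\end{thebibliography}

\appendix

\section{Asymptotic Analysis: Setting and Theorem Statements}\label{app:setting}

From now on the samples are i.i.d., $x_i\sim N(0,I_d)$, $y_i\in\{0,1\}$, $\lambda=0$ and $\ell(z,y)=\log(1+e^z)-yz$. With $\sigma(z)=1/(1+e^{-z})$ we have $\alpha_i=\sigma(z_i)-y_i$ and $\beta_i=\sigma'(z_i)$. The scalar remainder is
\[
\rho(z,t)=\sigma(z+t)-\sigma(z)-\sigma'(z)t .
\]
We use that $|\sigma''|$ and $|\sigma'''|$ are at most $\sigma'$, that $\sigma'(z)\le\min\{1/4,e^{-|z|}\}$, and that $|\alpha_i|\ge\sigma(-|z_i|)$.

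The rates need only one property of the fitted model, namely that its norm is of order one.

\begin{theorem}\label{thm:formal}
For all $\eta\in(0,1/2)$ and $R\ge1$ there is $c_0>0$ with the following property. Let $2\le d\le(1/2-\eta)n$ and $1\le k\le c_0n$. Outside an event of probability at most $n^{-10}$, if
\begin{equation}\label{eq:norm}
\hth\text{ exists and }1/R\le\|\hth\|\le R,
\end{equation}
then \eqref{eq:ns}, \eqref{eq:if} and \eqref{eq:rif} hold, with constants depending only on $\eta$ and $R$.
\end{theorem}

We prove \eqref{eq:ns}, \eqref{eq:if} and \eqref{eq:rif} in Appendices~\ref{app:ns}, \ref{app:if} and~\ref{app:rif} respectively. The constant $c_0$ is chosen last, and no other constant depends on it. Since $1\le k\le c_0n$, we may assume that $k/n$ is small and that $n$ and $\Lambda$ are large.

\paragraph{The good event.}
Let $\tau=(80e)^{-2/\eta}$. Call an $N\times d$ matrix $Z$ \emph{robust} if $\|Z\|\le3\sqrt N$ and $s_{\min}(Z_J)\ge\tau\sqrt N$ for every set $J$ of at least $(1-\eta)N/2$ rows. By Lemma~\ref{lem:good}, each of the following fails with probability at most $n^{-12}$.
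\begin{enumerate}
\item[(E1)] The event of Lemma~\ref{lem:events} holds for $\cT=\binom{[n]}k$, and also for the family of singletons.
\item[(E2)] For all but an $n^{-10}$ fraction of the sets $T$, it holds for $\cT=\{T\}$.
\item[(E3)] $X$ is robust. If $d\le(1/2-\eta)k$, then $X_T$ is robust for all but a $2e^{-k/2}+n^{-1/10}$ fraction of the sets $T$.
\item[(E4)] $\E_T\|X_T\|^4\lesssim(k+d)^2$ and $\sum_i\|x_i\|^4\lesssim nd^2$.
\item[(E5)] $\sum_{i\ne j}\ip{x_i,x_j}^4\le81n\|x_j\|^4$ for all $j$. If $d\ge n^{2/3}$, then also $d/2\le\|x_i\|^2\le2d$ and $|\ip{x_i,x_j}|\le n^{-3/10}\|x_i\|\|x_j\|$ for all $i\ne j$.
\item[(E6)] For every intersection $Q$ of three closed halfspaces, $|\{i:x_i\in Q\}|$ differs from $n$ times the Gaussian measure of $Q$ by $O(\sqrt{n(d+\log n)})$.
\end{enumerate}
One more such event, (E7), is defined in Appendix~\ref{app:spike}.

Put $\mu=\tau^2\sigma'(12R)$. If $Z$ is robust and $\|\theta\|\le2R$, then at most $N/4$ entries of $Z\theta$ exceed $12R$ in absolute value. So the logistic Hessian at $\theta$ of any $3N/4$ or more rows of $Z$ is at least $\mu NI$. On (E3) this gives
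\begin{equation}\label{eq:hess}
\mu nI\preceq\nabla^2L_T(\theta)\preceq3nI\qquad\text{whenever }\|\theta\|\le2R\text{ and }|T|\le n/4 .
\end{equation}
The upper bound holds for every $\theta$.

\begin{proof}[Theorem~\ref{thm:formal} implies Theorems~\ref{thm:rates} and~\ref{thm:rif}]
It suffices to check~\eqref{eq:norm}.

In the first setting, take $\eta=1/4$ and choose $R$ with $2/R\le\|\theta^\star\|\le R/2$. The summands of $\nabla L(\theta^\star)$ are independent, centered by the optimality of $\theta^\star$, and $O(1)$-subgaussian because $|\ell'|\le1$. By Lemma~\ref{lem:opnorm} with one row, $\|\nabla L(\theta^\star)\|\lesssim\sqrt{n(d+\log n)}$ with probability $1-n^{-10}$. Then \eqref{eq:hess} and Lemma~\ref{lem:local} show that $\hth$ exists and $\|\hth-\theta^\star\|\le C\sqrt{(d+\log n)/n}\le1/R$, once $c$ is small.

In the second setting, $\Pr(y_i=1\mid x_i)=\sigma(\ip{x_i,\theta^\star})$, $\|\theta^\star\|=\gamma>0$ is fixed, and $d/n\to\kappa\in(0,h(\gamma))$. Here $h(\gamma)\le1/2$ is the threshold of~\cite{CS20}, above which $\hth$ fails to exist with probability tending to one. Below it, \cite[Theorem 2]{SC19} gives the limit of coordinate averages of pseudo-Lipschitz functions of the estimator. By rotation invariance we may apply it with all coordinates of $\theta^\star$ equal. For the square function it states that $\|\hth\|^2\to\alpha_\star^2\gamma^2+\kappa\sigma_\star^2$, where $\alpha_\star,\sigma_\star$ depend only on $(\kappa,\gamma)$ and the limit is positive and finite. So~\eqref{eq:norm} holds with probability $1-o(1)$ for a suitable $R$, and we may take any $\eta<1/2-\kappa$.
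\end{proof}

\section{Asymptotic Scaling of Newton Step Accuracy}\label{app:ns}

In Appendices~\ref{app:ns}--\ref{app:rif} we fix data satisfying~\eqref{eq:norm} and (E1)--(E7). Unless stated otherwise, flatness refers to the family $\binom{[n]}k$, so that $m\le2k\Lambda$.

\subsection{Auxiliary Bounds}

If $|T|\le k$, then $2\|g_T\|/(\mu n)\le6\sqrt{k/n}/\mu\le1$. By~\eqref{eq:hess}, every such $T$ is $\mu$-stable and $\|\Delta_T\|\asymp\|g_T\|/n$.

Let $a=\tau/R$ and $b=5R/\sqrt\eta$, and define
\[
G_0=\{i:|z_i|\le b\},\qquad G=\{i:a\le|z_i|\le b\}.
\]
The set $J=\{i:|z_i|<a\}$ has fewer than $(1-\eta)n/2$ elements, since otherwise $\tau^2n/R^2\le\|X_J\hth\|^2<na^2$. At most $9R^2n/b^2\le\eta n/2$ indices have $|z_i|>b$. So $|G|\ge n/2$, and robustness gives
\begin{equation}\label{eq:G}
s_{\min}(X_{G\setminus T})\ge\tau\sqrt n\qquad\text{whenever }|T|\le k .
\end{equation}

\begin{lemma}[Size of the deleted gradient]\label{lem:grad}
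We have $\E_T\|g_T\|^2\asymp kd$ and $\E_T\|g_T\|^4\lesssim(kd)^2$. Moreover, some $T\subseteq G_0$ of size $k$ has $\|g_T\|\gtrsim n\bd$.
\end{lemma}

\begin{proof}
If $T$ is a uniform $k$-subset of a set $J$ of size $N\ge2k$, then
\[
\E\|g_T\|^2=\frac{k(N-k)}{N(N-1)}\sum_{i\in J}\|g_i\|^2+\frac{k(k-1)}{N(N-1)}\|g_J\|^2 .
\]
We have $\sum_i\|g_i\|^2\le9nd$, and~\eqref{eq:G} gives $\sum_{i\in G_0}\|g_i\|^2\ge\sigma(-b)^2\tau^2nd$. Taking $J=[n]$, where $g_J=0$, proves the first claim.

By~\cite[Theorem 4]{Hoe63}, the mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement. As the $g_i$ sum to zero, this gives $\E_T\ip{\xi,g_T}^4\le\frac{3k^2}{n}\sum_i\ip{\xi,g_i}^4$ for every $\xi$. Averaging over $\xi\sim N(0,I)$ and using (E4) proves the second claim.

If $k\Lambda\le d$, the last claim follows from the display with $J=G_0$. Otherwise $d+\log n\le2k\Lambda$. Choose a unit vector $v\perp\hth$, which is possible as $d\ge2$. The set
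\[
Q=\{x:\ |\ip{x,\hth}|\le b,\ \ip{x,v}\ge\sqrt\Lambda/2\}
\]
has Gaussian measure $\gtrsim e^{-\Lambda/4}\gtrsim(k/n)^{1/4}$. By (E6) it contains at least $n\big(c(k/n)^{1/4}-C\sqrt{k\Lambda/n}\big)\ge2k$ samples. Let $T$ consist of $k$ of them on which $\alpha_i$ has the same sign. Then $|\ip{v,g_T}|\ge k\sigma(-b)\sqrt\Lambda/2\gtrsim n\bd$.
\end{proof}

\subsection{Upper Bounds}

Corollary~\ref{cor:main} and (E1) give $\max_T\|\hth_T-\hth_T^\NS\|\lesssim\cW\lesssim1$. By (E2), the error is $O(\delta_T^2)$ for all but an $n^{-10}$ fraction of the sets. Lemma~\ref{lem:grad} then gives
\[
\E_T\|\hth_T-\hth_T^\NS\|\lesssim\E_T\delta_T^2+n^{-10}\lesssim kd/n^2 .
\]

\subsection{Lower Bounds from the Bulk of the Samples}

Let $u=X_{\Tc}\Delta_T$. The gradient left after the Newton step is $r_T=\nabla L_T(\hth_T^\NS)=\sum_{j\in\Tc}\rho(z_j,u_j)x_j$. By the upper bound in~\eqref{eq:hess},
\begin{equation}\label{eq:res}
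\|\hth_T-\hth_T^\NS\|\ge\|r_T\|/(3n).
\end{equation}
As in~\cite{RH26}, we test $r_T$ against $\hth$. The quadratic terms then all have the same sign, so no concentration of the third derivative is needed.

\begin{lemma}\label{lem:bulk}
Every $T$ of size $k$ satisfies $\|\hth_T-\hth_T^\NS\|\ge c\|g_T\|^2/n^2-C\sqrt{k/n}\,\delta_T^2$.
\end{lemma}

\begin{proof}
We first show that for all real $z$ and $t$,
\begin{equation}\label{eq:taylor}
|z|\,\big|\rho(z,t)-\tfrac12\sigma''(z)t^2\big|\lesssim\min\{|t|^3,t^2\}.
\end{equation}
For $|t|\le1$ this follows from Taylor's theorem and $|\sigma'''(z)|\le e^{-|z|}$. For $|t|>1$, the terms $z\sigma'(z)t$ and $z\sigma''(z)t^2$ are $O(t^2)$. The remaining term $|z|\,|\sigma(z+t)-\sigma(z)|$ is at most $2|t|$ if $|z|\le2|t|$, and at most $|z||t|e^{-|z|/2}\le|t|$ otherwise.

The function $-z\sigma''(z)=z\sigma'(z)(2\sigma(z)-1)$ is nonnegative everywhere, and is bounded below by a positive constant when $a\le|z|\le b$. So~\eqref{eq:taylor} gives
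\[
R\|r_T\|\ge-\ip{\hth,r_T}=-\sum_{j\in\Tc}z_j\rho(z_j,u_j)\ge c\|X_{G\setminus T}\Delta_T\|^2-C\sum_{j\in\Tc}\min\{|u_j|^3,u_j^2\}.
\]
The first term on the right is $\gtrsim\|g_T\|^2/n$ by~\eqref{eq:G}. Since $\Delta_T$ is $O(\delta_T)$-flat, Lemma~\ref{lem:split} bounds the last sum by
\[
\|u_{S_0}\|^2+n^{1/4}\|u_{S_1}\|_4^3\lesssim n\delta_T^2\,(k\Lambda/n+\delta_T)\lesssim n\delta_T^2\sqrt{k/n}.
\]
Now apply~\eqref{eq:res}.
\end{proof}

Average Lemma~\ref{lem:bulk} over $T$, and also apply it to the set found in Lemma~\ref{lem:grad}. Since $k/n$ is small, we obtain
\begin{equation}\label{eq:bulk}
\E_T\|\hth_T-\hth_T^\NS\|\gtrsim kd/n^2,\qquad\max_T\|\hth_T-\hth_T^\NS\|\gtrsim\bd^2 .
\end{equation}

\subsection{Lower Bound from a Single Retained Sample}\label{app:spike}

It remains to attain the term $\frac{\sqrt d}{n}\psi(U)$. This term is at most $k^2d^{3/2}\Lambda/n^3$, which is $O(\bd^2)$ if $d\le n^{2/3}$ or $k\le n^{1/3}$. We may therefore assume $d\ge n^{2/3}$ and $k\ge n^{1/3}$. Then
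\begin{equation}\label{eq:ratio}
\bd/U=\sqrt{1/(k\Lambda)+1/d}\le2n^{-1/6}.
\end{equation}

\begin{lemma}[Any logit can be moved in either direction]\label{lem:steer}
For every $j\in[n]$ and $s\in\{\pm1\}$ there is a set $T\not\ni j$ of size $k$ with $s\ip{x_j,\Delta_T}\gtrsim U$.
\end{lemma}

To prove this we work with the data set from which sample $j$ has been removed. Let $\theta'=\hth_{\{j\}}$, and let $z_i',\alpha_i',\beta_i',g_T'$ be the usual quantities evaluated at $\theta'$. For $k$-sets $T\not\ni j$ put
\[
H'=\nabla^2L_{\{j\}}(\theta'),\qquad H'_{\setminus T}=\nabla^2L_{T\cup\{j\}}(\theta'),\qquad\Delta_T'=(H'_{\setminus T})^{-1}g_T' .
\]
Let $V_j$ consist of $0$ and all the vectors $\Delta_T'$. On data for which these are undefined, set $V_j=\{0\}$. Then $V_j$ is independent of $x_j$. Write $\wid(V)=\E\max_{v\in V}\ip{\xi,v}$, where $\xi\sim N(0,I_d)$. By Gaussian concentration, conditionally on the other samples, the following fails with probability at most $2n\cdot n^{-18}$.
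\begin{enumerate}
\item[(E7)] For all $j$ and $s\in\{\pm1\}$, \ $\max_{v\in V_j}s\ip{x_j,v}\ge\wid(V_j)-6\sqrt{\log n}\,\max_{v\in V_j}\|v\|$.
\end{enumerate}
For our fixed data $\|\theta'\|\le2R$. So~\eqref{eq:hess} applies at $\theta'$, and $\|\Delta_T'\|\lesssim\|X_T\|\sqrt k/n\lesssim\bd$.

\begin{lemma}\label{lem:width}
$\wid(V_j)\gtrsim U$.
\end{lemma}

\begin{proof}
The Sudakov--Fernique inequality~\cite[Chapter 7]{Ver18} gives $\wid(H'V_j)\le\|H'\|\wid(V_j)$. As $\|H'\|\le3n$, it suffices to show $\wid(H'V_j)\gtrsim k\sqrt{d\Lambda}$.

\emph{The coefficients of a step.}
We have $H'\Delta_T'=X_T^\top\omega$, where $\omega_i=\alpha_i'+\beta_i'\ip{x_i,\Delta_T'}$. Here $\|\omega\|\le\sqrt k+3\sqrt n\|\Delta_T'\|\lesssim\sqrt k$, so $\|\omega\|_1\lesssim k$. Let $G'=\{i\ne j:|z_i'|\le12R\}$, which has at least $n/2$ elements, and put $q_i=\alpha_i'/\beta_i'$. For $T\subseteq G'$,
\begin{equation}\label{eq:q}
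\sum_{i\in T}q_i\omega_i=\sum_{i\in T}\frac{(\alpha_i')^2}{\beta_i'}+\ip{g_T',\Delta_T'}\gtrsim k,
\end{equation}
because the last inner product is nonnegative.

\emph{Choosing $T$ from $\xi$.}
Let $t=\sigma'(12R)\sqrt\Lambda/4$. For $i\in G'$ let $A_i$ be the event, over $\xi$ alone, that
\[
\big|\ip{\xi,x_i}-t\sqrt d\,q_i\big|\le\sqrt d .
\]
By (E5), $\ip{\xi,x_i}/\sqrt d$ is a centered Gaussian with variance in $[1/2,2]$. Since $|q_i|\le1/\sigma'(12R)$, we get $\Pr(A_i)\gtrsim e^{-2t^2q_i^2}\ge e^{-\Lambda/8}$. The number $N$ of these events that occur therefore satisfies $\E N\gtrsim n(k/n)^{1/8}$. In particular $\E N\ge2k$ and $\E N\gtrsim n^{7/8}$.

A Gaussian pair with correlation $r$, $|r|\le1/2$, has relative entropy $-\frac12\log(1-r^2)\le r^2$ with respect to the product of its marginals. By Pinsker's inequality and (E5), the indicators of two distinct events $A_i$ have covariance at most $n^{-3/10}$. Hence $\operatorname{Var}N\le n+n^{17/10}\lesssim n^{-1/20}(\E N)^2$. By Chebyshev's inequality, $N\ge k$ with probability at least $1/2$.

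When $N\ge k$, let $T$ consist of $k$ indices whose events occur. By~\eqref{eq:q},
\[
\ip{\xi,H'\Delta_T'}=\sum_{i\in T}\omega_i\ip{\xi,x_i}\ge t\sqrt d\sum_{i\in T}q_i\omega_i-\sqrt d\,\|\omega\|_1\ge k\sqrt d\,(c\sqrt\Lambda-C)\gtrsim k\sqrt{d\Lambda},
\]
as $\Lambda$ is large. When $N<k$, the maximum over $H'V_j$ is still nonnegative, since $0\in V_j$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
By Lemma~\ref{lem:width}, (E7) and~\eqref{eq:ratio}, some $T\not\ni j$ has $s\ip{x_j,\Delta_T'}\gtrsim U$. We now put sample $j$ back.

Apply the last part of Theorem~\ref{thm:main} to the family of singletons, with $|S|=1$. It gives
\[
\varrho:=\max_{i\ne j}|z_i-z_i'|\lesssim\sqrt{d\log n}/n .
\]
Let $B=H_{\setminus(T\cup\{j\})}$. Then $\|g_T-g_T'\|\le\|X_T\|\sqrt k\,\varrho\lesssim n\bd\varrho$ and $\|H'_{\setminus T}-B\|\le9n\varrho$. The identity
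\[
B^{-1}g_T-\Delta_T'=B^{-1}\big(g_T-g_T'+(H'_{\setminus T}-B)\Delta_T'\big)
\]
thus gives $|\ip{x_j,B^{-1}g_T-\Delta_T'}|\lesssim\sqrt d\,\varrho\,\bd\lesssim\bd\sqrt{\log n}$. By~\eqref{eq:ratio}, $s\ip{x_j,B^{-1}g_T}\gtrsim U$. Finally, the Sherman--Morrison formula gives
\[
\ip{x_j,\Delta_T}=\frac{\ip{x_j,B^{-1}g_T}}{1+\beta_jx_j^\top B^{-1}x_j},
\]
and the denominator lies in $[1,1+9/\mu]$.
\end{proof}

\begin{proof}[Completion of the proof of~\eqref{eq:ns}]
Pick $j\in G$, and take $T$ from Lemma~\ref{lem:steer} with $s=\operatorname{sign}(z_j)$. The function $-\sigma''$ is nonnegative on $[0,\infty)$ and bounded below by a positive constant on $[a,b+1]$. So for $z\in[a,b]$ and $t>0$,
\[
-\rho(z,t)=\int_0^t\big(\sigma'(z)-\sigma'(z+r)\big)\,dr\gtrsim\int_0^t\min\{r,1\}\,dr\gtrsim\psi(t).
\]
As $\rho(-z,-t)=-\rho(z,t)$, we get $|\rho(z_j,u_j)|\gtrsim\psi(U)$ for either sign of $z_j$.

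We must show that the other samples cannot cancel this term. For $i\ne j$ let $f_i=\ip{x_i,x_j}/\|x_j\|$, and set $f_j=0$. By (E5), $\|f\|_4\le3n^{1/4}$, and hence $\|f\|\le3\sqrt n$. Testing $r_T$ against $x_j/\|x_j\|$ gives
\[
\|r_T\|\ge c\sqrt d\,\psi(U)-\sum_{i\in\Tc}|f_i|\psi(u_i).
\]
Split $u$ by Lemma~\ref{lem:split}. Use $\psi(t)\le t^2$ on $S_1$ and $\psi(t)\le|t|^{3/2}$ on $S_0$. By H\"older's inequality,
\[
\sum_{i\in\Tc}|f_i|\psi(u_i)\le\|f\|\,\|u_{S_1}\|_4^2+\|f\|_4\|u_{S_0}\|^{3/2}\lesssim n\bd^2\Big(1+(k\Lambda/n)^{3/4}\,\bd^{-1/2}\Big)\lesssim n\bd^2 .
\]
The last step uses $\bd\ge k/n$ and $(k/n)^{1/4}\Lambda^{3/4}\lesssim1$. By~\eqref{eq:res},
\[
\max_T\|\hth_T-\hth_T^\NS\|\ge c\,\frac{\sqrt d}{n}\psi(U)-C\bd^2 .
\]
Adding a large multiple of the second inequality in~\eqref{eq:bulk} shows that the maximum is $\gtrsim\cW$.
\end{proof}

\section{Asymptotic Analysis of Influence Functions}\label{app:if}

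Write $D_T=\|\hth_T^\NS-\hth_T^\IF\|$. Since $H\Delta_T=g_T+H_T\Delta_T$, we have
\begin{equation}\label{eq:gap}
D_T=\|H^{-1}H_T\Delta_T\|\asymp\|H_T\Delta_T\|/n .
\end{equation}

\subsection{Upper Bounds}

By~\eqref{eq:gap}, $D_T\lesssim\|X_T\|^2\|g_T\|/n^2$. By~\eqref{eq:sub}, this is $O(\sqrt k(d+k\Lambda)^{3/2}/n^2)$ for every $T$. By Cauchy--Schwarz, (E4) and Lemma~\ref{lem:grad}, its average is $O((k+d)\sqrt{kd}/n^2)$.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:cube}
Let $b_1>0$ and $T_1=\{i\in T:|z_i|>b_1\}$. If $\|g_{T_1}\|\le\frac\mu6\|g_T\|$, then $D_T\gtrsim\sigma'(b_1)\|g_T\|^3/(kn^2)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:hess}, $\ip{g_T,\Delta_T}\ge\mu n\|\Delta_T\|^2\ge\frac\mu3\|g_T\|\|\Delta_T\|$. With $T_0=T\setminus T_1$ it follows that
\[
\tfrac\mu6\|g_T\|\|\Delta_T\|\le\ip{g_{T_0},\Delta_T}\le\sqrt k\,\|X_{T_0}\Delta_T\| .
\]
Therefore
\[
\|H_T\Delta_T\|\|\Delta_T\|\ge\Delta_T^\top H_T\Delta_T\ge\sigma'(b_1)\|X_{T_0}\Delta_T\|^2\gtrsim\sigma'(b_1)\|g_T\|^2\|\Delta_T\|^2/k .
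\]
Conclude with $\|\Delta_T\|\asymp\|g_T\|/n$ and~\eqref{eq:gap}.
\end{proof}

\paragraph{Worst case.}
Apply Lemma~\ref{lem:cube} with $b_1=b$ to the set from Lemma~\ref{lem:grad}, for which $T_1$ is empty. This gives $D_T\gtrsim(n\bd)^3/(kn^2)=\sqrt k(d+k\Lambda)^{3/2}/n^2$.

\paragraph{Average case.}
By Lemma~\ref{lem:grad} and the Paley--Zygmund inequality, there is a constant $p_0>0$ such that $\|g_T\|\gtrsim\sqrt{kd}$ for at least a $3p_0$ fraction of the sets. Fix a constant $K_0\ge(1/2-\eta)^{-1}$ with $2e^{-K_0/2}\le p_0$.

Suppose $k\ge K_0d$. By (E3), $X_T$ is robust for all but a $2p_0$ fraction of the sets. For these, $H_T\succeq\mu kI$ by the argument preceding~\eqref{eq:hess}. So~\eqref{eq:gap} gives $D_T\gtrsim k\sqrt{kd}/n^2$ for at least a $p_0$ fraction.

Suppose $k<K_0d$. We have $\E_T\|X_T\|^4\lesssim d^2$ and $\E_T\|X_T\hth\|^2\le9R^2k$. By Markov's inequality, at least a $p_0$ fraction of the sets satisfy all three of
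\[
\|g_T\|\gtrsim\sqrt{kd},\qquad\|X_T\|\lesssim\sqrt d,\qquad\|X_T\hth\|^2\lesssim k .
\]
For these sets $|T_1|\lesssim k/b_1^2$, and so $\|g_{T_1}\|\le\|X_T\|\sqrt{|T_1|}\lesssim\|g_T\|/b_1$. Lemma~\ref{lem:cube} applies once $b_1$ is a large constant, and gives $D_T\gtrsim d\sqrt{kd}/n^2$.

In both cases $\E_TD_T\gtrsim(k+d)\sqrt{kd}/n^2$. This proves~\eqref{eq:if}.\qed

\section{Asymptotic Analysis of RIF and DRIF}\label{app:rif}

Let $p=k/n$ and $P=XH^{-1}X^\top$, so that $\|P\|\lesssim1$. Put $\nu_i=\beta_iP_{ii}$ and $\tilde\alpha_i=\alpha_i/(1-\nu_i)$. The Sherman--Morrison formula gives $H_{\setminus\{i\}}^{-1}g_i=\tilde\alpha_iH^{-1}x_i$ and $(1-\nu_i)^{-1}=1+\beta_ix_i^\top H_{\setminus\{i\}}^{-1}x_i\lesssim1$. Define
\[
v_{ji}=\beta_jP_{ji}\tilde\alpha_i\,x_j,\qquad F_T=\sum_{i,j\in T,\ i\ne j}v_{ji}.
\]
Then $H_{\setminus T}(\hth_T^\RIF-\hth)=(H-H_T)H^{-1}X_T^\top\tilde\alpha_T=g_T-F_T$. Hence
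\begin{equation}\label{eq:rifid}
H_{\setminus T}(\hth_T^\NS-\hth_T^\RIF)=F_T,\qquad H_{\setminus T}(\hth_T^\NS-\hth_T^\DRIF)=\frac{F_T-pg_T}{1-p}.
\end{equation}

\subsection{Average-Case Sample Drops}

Let $\zeta_i=\mathbf 1_{i\in T}-p$ and $h_j=\sum_{i\ne j}v_{ji}$. Since $\sum_{j\ne i}v_{ji}=\tilde\alpha_i(1-\nu_i)x_i=g_i$, we have
\[
F_T-pg_T=\sum_{i\ne j}\zeta_i\zeta_jv_{ji}+p\sum_j\zeta_jh_j .
\]
Both $\E\zeta_1^2\zeta_2^2$ and $|\E\zeta_1^3\zeta_2|$ are at most $\E|\zeta_1\zeta_2|\le4p^2$. Multiplying the identity $\sum_i\zeta_i=0$ by $\zeta_1^2\zeta_2$, and then by $\zeta_1\zeta_2\zeta_3$, gives $|\E\zeta_1^2\zeta_2\zeta_3|\lesssim p^2/n$ and $|\E\zeta_1\zeta_2\zeta_3\zeta_4|\lesssim p^2/n^2$. So the second-moment matrix of $(\zeta_i\zeta_j)_{i\ne j}$ has absolute row sums $O(p^2)$. That of $(\zeta_j)_j$ has absolute row sums at most $2p$. Therefore
\[
\E_T\|F_T-pg_T\|^2\lesssim p^2\sum_{i\ne j}\|v_{ji}\|^2+p^3\sum_j\|h_j\|^2 .
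\]
By (E4), the first sum is $\lesssim\sum_j\|x_j\|^2\|XH^{-1}x_j\|^2\lesssim\sum_j\|x_j\|^4/n\lesssim d^2$. For the second, $X^\top\alpha=0$ gives
\[
h_j=\beta_j\big((P(\tilde\alpha-\alpha))_j-P_{jj}\tilde\alpha_j\big)x_j .
\]
Both $|\tilde\alpha_i-\alpha_i|$ and $P_{ii}$ are $O(\|x_i\|^2/n)$, and $\|x_j\|^2\le9n$. So $\sum_j\|h_j\|^2\lesssim\sum_i\|x_i\|^4/n\lesssim d^2$. Thus $\E_T\|F_T-pg_T\|\lesssim pd$, and~\eqref{eq:rifid} gives the first bound in~\eqref{eq:rif}.

\subsection{Worst-Case Sample Drops}

\begin{lemma}\label{lem:offdiag}
If $S$ and $T$ are disjoint and have size at most $k$, then $\|P_{S,T}\|\lesssim\sqrt{k\Lambda(d+k\Lambda)}/n$.
\end{lemma}

\begin{proof}
If $k\Lambda\ge d$, this follows from~\eqref{eq:sub}. Assume $k\Lambda<d$, enlarge $T$ to size $k$ keeping it disjoint from $S$, and put $\delta=\sqrt{kd}/n$. Let $\|\omega\|\le\sqrt k$ and $w=M_TX_T^\top\omega$. By Lemma~\ref{lem:reverse} and Theorem~\ref{thm:main}, both $w$ and $\Delta_T^*$ are $O(\delta)$-flat. With $u=X_{\Tc}w$ and $u^*=X_{\Tc}\Delta_T^*$,
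\[
H_{\setminus T}^{-1}X_T^\top\omega-w=H_{\setminus T}^{-1}(M_T^{-1}-H_{\setminus T})w=H_{\setminus T}^{-1}X_{\Tc}^\top r,\qquad|r_j|\le|u_j|\min\{1,|u_j^*|\}.
\]
Split $u$ and $u^*$ by Lemma~\ref{lem:split}. On each of the two sets $S_0$, the flatness of $w$ bounds the norm of $r$ by $O(\delta\sqrt m)$. On the remaining coordinates, the two $\ell_4$ bounds give $O(\sqrt n\,\delta^2)=O(\delta\sqrt k)$. Hence
\[
\|X_SH_{\setminus T}^{-1}X_T^\top\omega\|\lesssim\|X_Sw\|+\|r\|\lesssim\delta\sqrt{k\Lambda}.
\]
That is, $\|X_SH_{\setminus T}^{-1}X_T^\top\|\lesssim\sqrt{dk\Lambda}/n$. Finally, $P_{S,T}=X_SH_{\setminus T}^{-1}X_T^\top\,(I-\diag(\beta_T)P_{T,T})$, and the last factor has bounded norm.
\end{proof}

The off-diagonal part of $P_{T,T}$ equals four times the average of the zero-padded blocks $P_{S,T\setminus S}$ over all $S\subseteq T$. It therefore obeys the bound of Lemma~\ref{lem:offdiag}, and
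\[
\|F_T\|\lesssim\|X_T\|\cdot\frac{\sqrt{k\Lambda(d+k\Lambda)}}{n}\cdot\sqrt k\lesssim n\bd^2\sqrt\Lambda .
\]
By~\eqref{eq:rifid}, $\|\hth_T^\NS-\hth_T^\RIF\|\lesssim\bd^2\sqrt\Lambda$. Also $\|\hth_T^\DRIF-\hth_T^\RIF\|\lesssim p\bd\le\bd^2$. This proves~\eqref{eq:rif} and completes the proof of Theorem~\ref{thm:formal}.\qed

\section{Useful Concentration Bounds}

The facts in this appendix are standard. A random vector $Y$ is $\kappa$-subgaussian if $\E e^{\ip{v,Y}}\le e^{\kappa^2\|v\|^2/2}$ for all $v$. Gaussian concentration is the statement that a $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\kappa^2}$.

\begin{lemma}\label{lem:opnorm}
If an $N\times N'$ matrix $Z$ has independent $\kappa$-subgaussian rows, then $\|Z\|\le C\kappa\sqrt{N+N'+t}$ with probability at least $1-e^{-t}$, where $C$ is absolute.
\end{lemma}

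\begin{proof}
For unit vectors $u,v$, the scalar $u^\top Zv$ is $\kappa$-subgaussian. The norm $\|Z\|$ is at most twice the maximum of $u^\top Zv$ over a pair of $1/4$-nets, which can be chosen to contain at most $9^{N+N'}$ pairs. Take a union bound.
\end{proof}

The next lemma is a case of the main result of~\cite{Wan14}. We include the short proof.

\begin{lemma}\label{lem:robust}
If $d\le(1/2-\eta)N$, an $N\times d$ standard Gaussian matrix $Z$ is robust with probability at least $1-2e^{-N/2}$.
\end{lemma}

\begin{proof}
Since $\E\|Z\|\le\sqrt N+\sqrt d$, we have $\|Z\|\le3\sqrt N$ with probability $1-e^{-N/2}$. Fix a $\tau$-net of the sphere with at most $(3/\tau)^d$ points. If $\|Z\|\le3\sqrt N$ and $s_{\min}(Z_J)<\tau\sqrt N$, then some net point has $\|Z_Jv\|\le4\tau\sqrt N$. Fix $v$ and $J$, and note that $|J|\ge N/4$. Bounding the Gaussian density by its maximum shows that this event has probability at most $(4\tau\sqrt{eN/|J|})^{|J|}\le(8\sqrt e\,\tau)^{|J|}$. Since $|J|-d\ge\eta N/2$, the union bound over $J$ and $v$ is at most $(48\sqrt e)^N\tau^{\eta N/2}\le e^{-N}$.
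\end{proof}

\begin{lemma}\label{lem:good}
For large $n$, each of (E1)--(E6) fails with probability at most $n^{-12}$.
\end{lemma}

\begin{proof}
(E1) is Lemma~\ref{lem:events}, and (E2) follows from that lemma and Markov's inequality.

The first part of (E3) is Lemma~\ref{lem:robust}. For the second, the fraction of sets with $X_T$ not robust has mean at most $2e^{-k/2}$. It changes by at most $k/n$ when one sample changes. Use McDiarmid's inequality if $k\le n^{1/3}$, and Markov's inequality otherwise.

For (E4), the function $f(X)=(\E_T\|X_T\|^4)^{1/4}$ is a seminorm. It satisfies $f(X)^4\le\|X\|_F^2\,\E_T\|X_T\|_F^2=\frac kn\|X\|_F^4$, so it is $(k/n)^{1/4}$-Lipschitz. Its mean is $O(\sqrt{k+d})$ by Lemma~\ref{lem:opnorm}, and it exceeds its mean by $\sqrt k$ with probability at most $e^{-\sqrt{kn}/2}$. The second statement in (E4) is the case $k=1$.

For (E5), condition on $x_j$. The numbers $\ip{x_i,x_j}/\|x_j\|$, $i\ne j$, are independent standard Gaussians. Their $\ell_4$ norm is $1$-Lipschitz and has mean at most $(3n)^{1/4}$, so it exceeds $3n^{1/4}$ with probability at most $e^{-\sqrt n/2}$. Their largest absolute value is $O(\sqrt{\log n})$ with probability $1-n^{-20}$. Together with Gaussian concentration of $\|x_i\|$ and a union bound, this gives all the claims.

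For (E6), intersections of three halfspaces form a class of VC dimension $O(d)$. So the largest deviation has mean $O(\sqrt{nd})$~\cite[Chapter 8]{Ver18}. By McDiarmid's inequality, it exceeds its mean by $3\sqrt{n\log n}$ with probability at most $n^{-18}$.
\end{proof}

\end{document}
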